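# Without the hybrid step, the furthest-element extragradient method can fail to converge in norm from every nonzero starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's parallel method for variational inequalities and fixed point problems keeps the candidate furthest from the current iterate, and then performs a hybrid projection. We show that the hybrid step cannot be dropped, even for linear data and however the starting point is chosen. For each admissible step size and each $\varepsilon\in(0,1)$, we construct on $\ell^2$ two bounded linear monotone operators and an orthogonal projection whose only common solution is $0$. On these data the unrelaxed method without the hybrid step satisfies $\|x_n\|\ge(1-\varepsilon)\|x_1\|>0$ for all $n\ge1$ and every $x_0\ne0$, however ties are broken. Every periodic choice of candidates converges in norm. We also treat the furthest-element iteration of three linear firmly nonexpansive operators, and give self-adjoint examples in which norm convergence fails outside a Haar null set of starting points.

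## 1. Introduction

Many methods for a system of constraints in a Hilbert space compute one candidate for each constraint and then choose among the candidates. Hieu [8] applied this idea to common solutions of variational inequalities [4] coupled with fixed point problems. His Algorithm 2 performs subgradient extragradient steps [3] in parallel and keeps the furthest result. It does the same for the fixed point mappings, and ends with a hybrid step, which projects the starting point onto an intersection of two half-spaces. The iterates converge strongly.

For nonlinear data some such final step is needed, as Hundal's alternating projections example shows [9]. For linear data there are reasons to expect otherwise. Periodic products of orthogonal projections converge in norm [7]. So do remotest projections onto subspaces, by Jones's theorem on greedy approximation [10, 1], and Borodin and Kopecká extended this to symmetric convex sets [2]. For more general operators, Censor, Nisenbaum and Reich [5] proved norm convergence of the furthest-element rule under bounded regularity assumptions.

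The closest negative results we know concern orders chosen by an adversary. Paszkiewicz [14] constructed a divergent product of five orthogonal projections, and Kopecká and Müller [11] one of three. Kopecká and Paszkiewicz [12, Theorem 3.5] found three projections for which each nonzero point diverges under *some* order, chosen for that point.

Here the order is the one that the algorithm itself selects. We prove three results, all in a separable infinite-dimensional space and with Hieu's relaxation parameters set to zero.

- With two linear monotone operators and one orthogonal projection, the method without the hybrid step fails to converge in norm from **every** point other than the solution. After the first iteration, the error never falls by more than an arbitrarily small prescribed fraction (Theorem 1).
- For three linear firmly nonexpansive operators, the furthest-element iteration either finds the solution in one step or does not converge in norm (Theorem 2).
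- With self-adjoint operators, both iterations can fail from almost every starting point (Theorem 3).

Two ingredients are borrowed. Moving a vector through successive quarter turns is the geometric idea of [9, 12]. Switching according to the smaller of two Lyapunov functions is a standard device in control theory [13]. The main work is to make such a rule preserve the norm of all vectors at once, and to realize it as a furthest-element rule.

Section 2 collects auxiliary facts. Section 3 proves Theorems 1 and 2, and Section 4 gives the self-adjoint example.

## 2. Preliminaries

All spaces are real separable Hilbert spaces, and all operators are bounded and linear. An operator $A$ is *monotone* if $\langle Ax,x\rangle\ge0$ for all $x$. An operator $T$ is *firmly nonexpansive* if
$$\|Tx\|^2\le\|x\|^2-\|x-Tx\|^2\quad\text{for all }x.$$
The first lemma is Halperin's argument [7].

**Lemma 1.** *Let $W$ be a finite product of firmly nonexpansive operators, one of which has no nonzero fixed point. Then $W^nx\to0$ for every $x$.*

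*Proof.* The squared lengths of the steps along an orbit are summable, so $W^n(I-W)x\to0$. A fixed point of $W$ is fixed by every factor and hence is $0$. A contraction and its adjoint have the same fixed points, so $I-W$ has dense range. The claim follows because $\|W^n\|\le1$. ∎

**Lemma 2.** *Suppose that $\|G\|\le1/8$ and $\langle Gx,x\rangle\ge2\|Gx\|^2$ for all $x$. Then $G=B-B^2$ for a monotone operator $B$ with $\|B\|\le2\|G\|$. If $G$ is injective or self-adjoint, so is $B$.*

*Proof.* The function $h(t)=(1-\sqrt{1-4t})/(2t)$ has positive Taylor coefficients, and $h(1/8)<\sqrt2$. Hence $B=h(G)G$ satisfies $B-B^2=G$, $\|Bx\|\le\sqrt2\|Gx\|$ and $\|B^*x\|\le\sqrt2\|G^*x\|$.

The hypothesis on $\langle Gx,x\rangle$ is equivalent to $\|I-4G\|\le1$, so it also holds for $G^*$. Therefore
$$\langle Bx,x\rangle=\langle Gx,x\rangle+\langle Bx,B^*x\rangle\ge\langle Gx,x\rangle-2\|Gx\|\|G^*x\|\ge0.$$
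The last assertion is immediate. ∎

**Definition 1** [6]. A set is *Haar null* if it is contained in a Borel set all of whose translates have measure zero for some one Borel probability measure.

Countable unions of Haar null sets are Haar null, and Haar null sets have dense complements [6].

## 3. Main results

Fix $L>0$ and $0<\lambda<1/L$. For a linear operator $A_i$ with constraint set $K_i=H$, Steps 1 and 2 of [8, Algorithm 2] return $T_ix_n$, where
$$T_i=I-\lambda A_i+\lambda^2A_i^2. \tag{1}$$
Take two such operators and one fixed point mapping, an orthogonal projection $P$. Put $\alpha_n=\beta_n=\kappa=0$, as in [8, Example 1]. Replacing the hybrid step by $x_{n+1}=\bar u_n$ gives the following method.

**Algorithm A.** Choose $x_0\in H$ and repeat:

**Step 1.** Choose any $i_n\in\operatorname{argmax}\{\|x_n-T_ix_n\|:i=1,2\}$.

**Step 2.** Set $x_{n+1}=PT_{i_n}x_n$.

We first show that Algorithm A can reproduce a prescribed quadratic switching rule. Put $\gamma=\min\{1/16,\lambda L/4\}$. Throughout, $\theta>0$ is such that $\theta/\gamma$ is sufficiently small. In this section the constants in $O(\cdot)$ are absolute.

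Operators $R_1,R_2,\Sigma_1,\Sigma_2,C$ on a space $X$ form an *admissible system* if the $\Sigma_i$ are self-adjoint, $C$ is self-adjoint, positive and injective, and for all $u\in X$,
$$\|C\|\le\theta,\qquad \|R_iu\|\le\theta\|Cu\|,\qquad |\langle\Sigma_iu,u\rangle|\le\theta^2\|Cu\|^2,\qquad \langle R_iu,u\rangle\ge\frac4\gamma\|Cu\|^2. \tag{2}$$
The *reduced iteration* of the system is
$$u^{n+1}=(I-R_{i_n})u^n,\qquad i_n\in\operatorname{argmax}_{i=1,2}\langle\Sigma_iu^n,u^n\rangle. \tag{3}$$

Since $C$ has dense range, (2) gives self-adjoint operators $E_i$ with
$$CE_iC=\Sigma_i-R_i^*R_i,\qquad\|E_i\|\le2\theta^2.$$
Set $C_i=(I+E_i)^{1/2}C$, so that $\|C_iu-Cu\|\le\theta\|Cu\|$. Given signs $a_i,b_i\in\{-1,1\}$, define on $H=X\oplus X$
$$P(u,z)=(u,0),\qquad G_i(u,z)=(R_iu+a_iC_i^*z,\ b_iC_iu+\gamma z),\qquad T_i=I-G_i. \tag{4}$$
We identify $X$ with the range of $P$.

**Lemma 3.** *For any signs, the operators $T_i$ are invertible and firmly nonexpansive. They have the form (1), with $A_i$ injective, monotone and $L$-Lipschitz. If $G_i$ is self-adjoint, so is $A_i$. Every sequence of Algorithm A converges weakly to $0$, and on $X$ the algorithm coincides with (3).*

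*Proof.* By the definition of $C_i$,
$$\|G_i(u,0)\|^2=\|Cu\|^2+\langle\Sigma_iu,u\rangle,\qquad PT_i(u,0)=((I-R_i)u,0).$$
This proves the assertion about (3). For $x=(u,z)$ it also gives
$$\|G_ix\|\le(1+\theta)\|Cu\|+(\gamma+2\theta)\|z\|.$$
Thus $\|G_i\|\le2\gamma\le1/8$ and $2\|G_ix\|^2\le5\|Cu\|^2+5\gamma^2\|z\|^2$. On the other hand,
$$\langle G_ix,x\rangle\ge\frac4\gamma\|Cu\|^2-2\|C_iu\|\|z\|+\gamma\|z\|^2\ge\frac1\gamma\|Cu\|^2+\frac\gamma2\|z\|^2.$$
Hence $G_i$ is injective and $\langle G_ix,x\rangle\ge2\|G_ix\|^2$. In particular, $T_i$ is firmly nonexpansive, and it is invertible because $\|G_i\|<1$. Lemma 2 supplies $\lambda A_i$, with norm at most $4\gamma\le\lambda L$.

Finally, the furthest-element rule gives
$$\|x_{n+1}\|^2\le\|x_n\|^2-\|G_1x_n\|^2. \tag{5}$$
So $\{x_n\}$ is bounded and $G_1x_n\to0$. Every weak cluster point lies in $\ker G_1=\{0\}$. ∎

Each $PT_i$ has an infinite-dimensional kernel. With suitable signs, the algorithm never selects a candidate that would take it to the solution.

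**Lemma 4.** *Let $(a_1,b_1)=(-1,1)$ and $(a_2,b_2)=(1,-1)$. Assume also that*
$$\|C_i^*z-Cz\|\le\theta\|Cz\|\qquad(z\in X,\ i=1,2). \tag{6}$$
*If $x\ne0$ and $PT_ix=0$, then $\|G_{3-i}x\|>\|G_ix\|$.*

*Proof.* Let $x=(u,z)$ and $PT_1x=0$, so that $u=R_1u-C_1^*z$. If $z=0$, then $u=0$. Hence $w=Cz\ne0$. By (2) and (6),
$$u=-w+O(\theta\|w\|),\qquad R_2u+C_2^*z=w+O(\theta\|w\|),\qquad C_iu=O(\theta\|w\|).$$
We have $G_1x=(u,\gamma z+C_1u)$ and $G_2x=(R_2u+C_2^*z,\gamma z-C_2u)$. Consequently,
$$\|G_2x\|^2-\|G_1x\|^2=-2\gamma\langle(C_1+C_2)^*z,u\rangle+O(\theta\|w\|^2)=(4\gamma+O(\theta))\|w\|^2>0.$$
For $i=2$, exchange the indices and replace $z$ by $-z$. ∎

We now construct the switching rule. Let $X$ have an orthonormal basis $\{e_k\}_{k\ge k_0}$, where $k_0$ is large. Put
$$\omega_k=e^{-k^2},\qquad\eta_k=e^{-k^2-k},\qquad c_{k_0}=\eta_{k_0}^2,\qquad c_{k+1}=\omega_kc_k.$$
Then $c_k\le\eta_k^2$. All congruences below are modulo $2$.

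Let $O_i$ rotate each plane $\operatorname{span}\{e_k,e_{k+1}\}$ with $k\equiv i$ through the angle $\omega_k$, fixing $e_{k_0}$ if $k_0\not\equiv i$. Let $De_k=\sqrt{1-\eta_k}\,e_k$. Define
$$w_k^i=\begin{cases}c_{k+1},&k\equiv i,\\ c_k,&k\not\equiv i,\end{cases}\qquad U_i(u)=\sum_kw_k^iu_k^2.$$
The two weights on each plane rotated by $O_i$ are equal, so $U_i(O_iu)=U_i(u)$.

**Lemma 5.** *Every sequence satisfying*
$$u^{n+1}=O_{i_n}Du^n,\qquad i_n\in\operatorname{argmin}_{i=1,2}U_i(u^n),$$
*obeys $\|u^n\|^2\ge(1-O(e^{-k_0/2}))\|u^0\|^2$ for all $n$.*

*Proof.* Normalize $\|u^0\|=1$ and write $U^n=\min_iU_i(u^n)$. Then
$$\|u^{n+1}\|^2=\|u^n\|^2-\sum_k\eta_k(u_k^n)^2,\qquad U^{n+1}\le U^n-\sum_k\eta_kw_k^{i_n}(u_k^n)^2. \tag{7}$$
It suffices to prove that $\sum_n\eta_j(u_j^n)^2=O(e^{-j/2})$ for each $j\ge k_0$.

Put $\delta_j=e^{-j/2}$, and let $n_j$ be the first $n$ with $U^n\le\delta_jc_{j+1}$. Since $U^0\le c_{k_0+1}$, we have $n_{k_0-1}=0$. Fix $j\ge k_0$ and suppose that $n_{j-1}<\infty$. On the interval $I_j=[n_{j-1},n_j)$,
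$$\delta_jc_{j+1}<U^n\le\delta_{j-1}c_j. \tag{8}$$
Call a step $n\in I_j$ *rotating* if $i_n\equiv j$, and *waiting* otherwise. We count both kinds using
$$m(u)=\sum_{k\le j+1}u_k^2,\qquad\Phi^n=U^n-c_{j+1}m(u^n).$$

*Waiting steps.* Here $w_k^{i_n}\ge c_j\ge2c_{j+1}$ for $k\le j$, and $w_k^{i_n}\le c_{j+2}$ for $k>j$. By (8),
$$\sum_{k\le j}w_k^{i_n}(u_k^n)^2\ge U^n-c_{j+2}\ge U^n/2.$$
Thus $U^{n+1}\le(1-\eta_j/2)U^n$. Since $U^n$ never increases, (8) allows only $O(j^2/\eta_j)$ waiting steps.

The only rotation that changes $m$ in such a step is the one in the plane of $e_{j+1},e_{j+2}$. It changes $m$ by at most $\omega_{j+1}$. Since $\eta_{j+1}\le\omega_{j+1}$,
$$m(u^{n+1})\ge m(u^n)-\sum_{k\le j}\eta_k(u_k^n)^2-2\omega_{j+1}.$$
Combining this with (7), (8) and $\eta_j\delta_j\ge12\omega_{j+1}$ gives
$$\Phi^{n+1}\le\Phi^n-\tfrac14\eta_jU^n+2\omega_{j+1}c_{j+1}\le\Phi^n-c_{j+2}. \tag{9}$$

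*Rotating steps.* Now $O_{i_n}$ preserves $m$. The coordinates $j,j+1$ have weight $c_{j+1}$, and all later coordinates have weight at most $c_{j+3}$. Put
$$g^n=\sum_{k<j}(w_k^{i_n}-c_{j+1})(u_k^n)^2.$$
Then
$$0\le g^n\le\Phi^n\le g^n+c_{j+3},\qquad\Phi^{n+1}\le\Phi^n-\eta_{j-1}g^n. \tag{10}$$
By (9) and (10), $\Phi^n$ does not increase on $I_j$. Each rotating step also gives
$$\Phi^{n+1}-c_{j+3}\le(1-\eta_{j-1})(\Phi^n-c_{j+3}).$$
Since $\Phi^n\le c_j$, at most $O(j^2/\eta_{j-1})=O(1/\omega_j)$ rotating steps have $\Phi^n>2c_{j+3}$.

Once $\Phi^n\le2c_{j+3}$, a single waiting step makes $\Phi$ negative, by (9). By (10), no later step of $I_j$ can be rotating. The remaining rotating steps are therefore consecutive.

During these steps, the pair $(u_j^n,u_{j+1}^n)$ is either zero or advances in polar angle by between $\omega_j/2$ and $2\omega_j$ per step. If there were more than $2\pi/\omega_j+2$ of them, one would have $|u_j^n|\le2\omega_j$. At that step let $i'=3-i_n$. For $k<j$,
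$$w_k^{i'}\le w_k^{i_n}/\omega_j\le2(w_k^{i_n}-c_{j+1})/\omega_j.$$
Using $g^n\le2c_{j+3}$, we would obtain
$$U^n\le U_{i'}(u^n)\le\frac{2g^n}{\omega_j}+4\omega_j^2c_j+c_{j+2}\le9\omega_jc_{j+1},$$
contrary to (8). Hence $I_j$ contains $O(1/\omega_j)$ rotating steps in all.

By induction, every $n_j$ is finite. Summing the lengths of the intervals gives $n_j=O(j^2/\eta_j)$.

*The loss in coordinate $j$.* We split $\sum_n\eta_j(u_j^n)^2$ into four parts.

- The steps $n<n_{j-1}$ contribute at most $\eta_jn_{j-1}=O(j^2e^{-2j})$.
- The rotating steps of $I_j$ contribute $O(\eta_j/\omega_j)=O(e^{-j})$.
- The waiting steps of $I_j$ have $w_j^{i_n}=c_j$. By (7), they contribute at most $U^{n_{j-1}}/c_j\le\delta_{j-1}$.
- The steps $n\ge n_j$ have $w_j^{i_n}\ge c_{j+1}$. By (7), they contribute at most $U^{n_j}/c_{j+1}\le\delta_j$.

The total is $O(e^{-j/2})$, as required. ∎

**Theorem 1.** *Let $L>0$, $0<\lambda<1/L$ and $0<\varepsilon<1$. There are injective, monotone, $L$-Lipschitz linear operators $A_1,A_2$ and an orthogonal projection $P$ on $\ell^2$ with the following properties.*

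*(i) The only common solution is $0$.*

*(ii) For every $x_0\ne0$ and every way of breaking ties, Algorithm A converges weakly to $0$, but*
$$\|x_n\|\ge(1-\varepsilon)\|x_1\|>0\qquad(n\ge1).$$

*(iii) If the indices $i_n$ are instead chosen periodically, then $x_n\to0$ in norm for every $x_0$.*

*Proof.* In the setting of Lemma 5, take
$$R_i=I-O_iD,\qquad\Sigma_i=-\operatorname{diag}(w_k^i),\qquad C=\operatorname{diag}\big(\sqrt{\gamma\eta_k/8}\big).$$
The last inequality in (2) holds because
$$2\langle R_iu,u\rangle\ge\|u\|^2-\|O_iDu\|^2=\sum_k\eta_ku_k^2.$$

For fixed $i$, the operators $R_i,\Sigma_i,C$ are block diagonal. On the block of $e_k,e_{k+1}$,
$$\|R_i\|=O(\omega_k),\qquad\|\Sigma_i\|\le\omega_k^2,\qquad\|C^{-2}\|\le8/(\gamma\eta_{k+1}).$$
The same bounds, with $k=k_0$, hold on the possible one-dimensional block. Since $\omega_k^2/\eta_{k+1}\to0$, all of (2) holds for large $k_0$.

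For large $k_0$ the block diagonal operator $E_i'=(\Sigma_i-R_i^*R_i)C^{-2}$ also has norm at most $\theta$. The identity $CE_i=E_i'C$ holds on the range of $C$, hence everywhere. The binomial series gives $C_i^*=(I+E_i')^{1/2}C$, which proves (6).

Use (4) with the signs of Lemma 4, and identify $H$ with $\ell^2$. Lemma 3 gives the operators $A_i$, assertion (i) and weak convergence. By Lemma 4, $x_1\in X\setminus\{0\}$. From then on the algorithm is the iteration of Lemma 5, so (ii) holds for large $k_0$. Assertion (iii) follows from Lemma 1. ∎

Next we use no fixed point mapping, and add a third variational inequality with $A_3=0$ and $K_3=\operatorname{ran}P$. Its subgradient extragradient step is $T_3=P$. This gives the method of [8, Corollary 1] without the hybrid step.

**Algorithm B.** Choose $x_0\in H$ and repeat:

**Step 1.** Choose any $i_n\in\operatorname{argmax}\{\|x_n-T_ix_n\|:i=1,2,3\}$.

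**Step 2.** Set $x_{n+1}=T_{i_n}x_n$.

For the operators (4), inequality (5) still holds, so these sequences also converge weakly to $0$.

**Lemma 6.** *Take all signs in (4) equal to $1$, and suppose that $Px_0\ne0$. Then Algorithm B eventually selects the index $3$. The first such step produces a point of $X$ with norm at least $(1-O(\theta/\gamma))\|Px_0\|$. From then on, each successive pair of steps is one step of (3).*

*Proof.* Write $r(x)=\max_{i=1,2}\|G_ix\|$. Suppose that an index $i\in\{1,2\}$ is selected at $x=(u,z)$. Then $\|z\|\le r=r(x)$, so $\|Cu\|=O(r)$. With $g=(0,Cu+\gamma z)$, we have $G_jx=g+O(\theta r)$ for $j=1,2$. In particular, $\|g\|=(1+O(\theta))r$. Since $G_j=\gamma(I-P)+O(\theta)$,
$$G_jT_ix=(1-\gamma)g+O(\theta r),\qquad\text{so}\qquad r(T_ix)\le(1-\gamma/2)r. \tag{11}$$

At a nonzero point of $X$, the index $3$ is not selected. The next point is at distance $(1+O(\theta))r$ from $X$, so (11) forces the index $3$ there. This proves the last assertion.

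If $i_0=3$, then $x_1=Px_0$ and we are done. Otherwise,
$$\|z_0\|\le r(x_0)\le\gamma\|z_0\|+O(\theta\|x_0\|),$$
which gives $r(x_0)=O(\theta\|Px_0\|)$. As long as only the indices $1,2$ have been selected, (11) gives
$$\|x_n-x_0\|\le2r(x_0)/\gamma=O(\theta/\gamma)\|Px_0\|.$$
This cannot hold forever, because $x_n\rightharpoonup0$. The same estimate gives the stated lower bound on the norm. ∎

**Theorem 2.** *Let $L>0$, $0<\lambda<1/L$ and $0<\varepsilon<1$. There are injective, monotone, $L$-Lipschitz linear operators $A_1,A_2$ and a nonzero orthogonal projection $P$ on $\ell^2$ such that $T_1,T_2,T_3$ are firmly nonexpansive and every sequence of Algorithm B satisfies*
$$x_n\rightharpoonup0,\qquad\|x_n\|\ge(1-\varepsilon)\|Px_0\|\quad(n\ge0).$$
*For every $x_0$, either $x_1=0$ or the sequence does not converge in norm.*

*Proof.* Use the admissible system from Theorem 1, with all signs equal to $1$. Choose $\theta/\gamma$ small and then $k_0$ large. The norms $\|x_n\|$ do not increase, so Lemmas 5 and 6 give the bound. If $Px_0=0$ and $x_0\ne0$, then $\|G_i\|<1$ forces $i_0=3$, and $x_1=0$. ∎

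**Remark 1.** These theorems limit improvements of earlier results in three ways.

- On the data of Theorem 1, Hieu's algorithm converges strongly from every point [8, Theorem 2]. Without its hybrid step, it does so only from the solution. Two candidates are the fewest for which this can happen in Algorithm A, by Lemma 1.
- The strong convergence theorem [5, Theorem 22] assumes bounded regularity both of the operators and of the family of their fixed point sets. In Theorem 2 the second condition holds trivially, since $T_1$ fixes only $0$. Dropping the first can therefore destroy norm convergence on a dense open set.
- In [12, Theorem 3.5], a divergent order exists for each nonzero point. In Theorem 1, every order that the algorithm permits is divergent.

## 4. An example with self-adjoint operators

The operators above use rotations. We now take $A_1,A_2$ to be gradients of convex quadratic functions. Following Paszkiewicz [14] and [12, Lemma 2.2], we use powers of one positive contraction to approximate a nested family of projections. A separate summand acts as a clock that determines the order. Constants in this section may depend on the fixed parameters.

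Let $\varphi$ be a Lipschitz function on $\mathbb R$, supported in $[0,1]$, with unit $L^2$ norm. Put
$$v_j=\big(\varphi(\cdot-j^{1/3}),\,e_j/j\big)\in L^2(\mathbb R)\oplus\ell^2\quad(j\ge1),\qquad X_0=\overline{\operatorname{span}}\{v_j\}.$$
Then $1\le\|v_j\|\le\sqrt2$ and $\sum_j\|v_{j+1}-v_j\|^2<\infty$. Let $\xi_j$ be $j$ times the $j$th coordinate of the second component. Thus $\xi_j(v_k)=\delta_{jk}$ and $\|\xi_j\|\le j$.

Let $J_b=\{j:b^3\le j<(b+1)^3\}$. List the positive integers in two ways:

1. $J_2,J_1,J_4,J_3,\dots$, with each block in increasing order.
2. $J_1,J_3,J_2,J_5,J_4,\dots$, with each block in decreasing order.

Let $\sigma_i(j)=j+O(j^{2/3})$ be the position of $j$ in list $i$. Two integers in the same block or in adjacent blocks occur in opposite orders in the two lists. So if $j$ follows $k$ in both lists, it lies at least two blocks later. In that case
$$v_j\perp v_k\quad\text{and}\quad v_j\perp v_{k-1}\qquad(k\ge2). \tag{12}$$

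Let $P_s^i$ be the orthogonal projection of $X_0$ onto
$$V_s^i=\overline{\operatorname{span}}\{v_j:\sigma_i(j)\ge s\}=\{u\in X_0:\xi_j(u)=0\text{ whenever }\sigma_i(j)<s\}.$$
The supports of the $v_j$ move to infinity, so $\bigcap_sV_s^i=\{0\}$. Hence the positive operators
$$B_i=\sum_{s\ge1}e^{-s^2}(P_s^i-P_{s+1}^i)$$
are injective. For $i,i'\in\{1,2\}$, we have $V_{s'}^i\subset V_{s+1}^{i'}$ for some $s'=s+O(s^{2/3})$. Therefore, for a constant $K$,
$$\|B_{i'}u\|^2\le\sum_se^{-2s^2}\operatorname{dist}(u,V_{s'}^i)^2\le\sum_se^{s'^2-2s^2}\langle B_iu,u\rangle\le K\langle B_iu,u\rangle. \tag{13}$$

On $X=X_0\oplus\ell^2$, put
$$R_i=\tau\big(B_i\oplus\operatorname{diag}(1/l)\big),\qquad C=\theta^{-1}(R_1^2+R_2^2)^{1/2}.$$
By (13), the conditions on $R_i$ and $C$ in (2) hold for small $\tau>0$.

We next prescribe a schedule. Stage $k\ge1$ consists of $2k^5$ runs, with indices $1,2,1,2,\dots$. A run with index $i$ has length $\lceil e^{s^2-s}\rceil$, where $s=\sigma_i(k)$. Number all runs consecutively, and let $t_l$ be the total length of the first $l$ runs. In stage $k$ we have $l=O(k^6)$, so the run lengths grow faster than every power of $l$. Define
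$$\rho_l=1-\tau/l,\qquad d_{l+1}=d_l(\rho_l/\rho_{l+1})^{t_l},\qquad\Sigma_i=0\oplus\operatorname{diag}(d_l^2\mathbf 1_{l\equiv i}).$$
For small $d_1>0$ we have $d_l\le\tau/l$ for all $l$, and the system is admissible.

**Lemma 7.** *For this system, the points of $X$ from which some sequence (3) tends to $0$ in norm form a Haar null set.*

*Proof.* Start at $(u,y)\in X_0\oplus\ell^2$. The index at time $n$ is determined by the sign of
$$\Delta_n(y)=\sum_l(-1)^{l+1}d_l^2\rho_l^{2n}y_l^2.$$
Call $y$ *good* if no $\Delta_n(y)$ vanishes and $|y_l|\ge e^{-l}$ for all large $l$. Fix a good $y$. The order is then unique and independent of $u$.

*The order follows the schedule.* The numbers $q_m=d_m\rho_m^n$ satisfy $q_{m+1}/q_m=(\rho_{m+1}/\rho_m)^{n-t_m}$. If $t_{l-1}+l^4\le n\le t_l-l^4$, then $q_m\le e^{-\tau l^2/2}q_l$ for all $m\ne l$. For large $l$, the $l$th term of $\Delta_n(y)$ therefore exceeds all the others together in absolute value. So the order agrees with run $l$, except possibly in its first and last $l^4$ steps.

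*Each run approximates a projection.* Consider a run with index $i$ in a late stage $k$. Put $s=\sigma_i(k)$ and $p=\lceil e^{s^2-s}\rceil-2l^4$. The eigenvalues of $B_i$ give
$$\|(I-\tau B_i)^p-P_s^i\|\le\max\{p\tau e^{-s^2},\ \exp(-p\tau e^{-(s-1)^2})\}=O(e^{-s}).$$
By (13), $\|B_{i'}P_s^i\|=\|P_s^iB_{i'}\|=O(e^{-s^2/2})$. The exceptional steps thus add an error $O(l^4e^{-s^2/2})$. The whole run acts on $X_0$ as $P_s^i+O(e^{-k/2})$.

*Each stage approximates a projection.* Write $V=V^1_{\sigma_1(k)}$ and $V'=V^2_{\sigma_2(k)}$, and let $\Pi_k$ project onto $V\cap V'$. This intersection is defined by equations $\xi_j=0$ with $j=O(k)$. Subtracting the corresponding terms $\xi_j(x)v_j$ from $x$ gives
$$\operatorname{dist}(x,V\cap V')\le O(k^2)\max\{\operatorname{dist}(x,V),\operatorname{dist}(x,V')\}.$$
For $x\perp V\cap V'$, apply this to $P_Vx$. We obtain $\|P_{V'}P_Vx\|\le(1-ck^{-4})\|x\|$ with a constant $c>0$. Hence the operator $\Omega_k$ by which stage $k$ acts on $X_0$ satisfies
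$$\|\Omega_k-\Pi_k\|\le e^{-ck}+O(k^5e^{-k/2})$$
for large $k$. These errors are summable.

*Some vector survives.* By (12), $\Pi_kv_{k-1}$ is the projection of $v_{k-1}$ onto $\mathbb Rv_k$. Thus
$$\|\Pi_kv_{k-1}\|^2\ge(1-\|v_k-v_{k-1}\|^2)\|v_{k-1}\|^2.$$
For large $m$, it follows that $\inf_{k>m}\|\Omega_k\cdots\Omega_{m+1}v_m\|>0$. Since $\Omega_m\cdots\Omega_1$ is invertible, the vectors $u$ whose orbits tend to $0$ form a proper closed subspace of $X_0$.

*The exceptional set.* Let $\mathcal N$ be the Borel set of pairs $(u,y)$ such that either $y$ is not good, or $y$ is good and the orbit of $u$ tends to $0$. Give $u$ a nondegenerate Gaussian distribution. Independently, let $y_l=\zeta_l/l$, where the $\zeta_l$ are independent standard Gaussian variables.

Under any translation of this measure, the event $|y_l|<e^{-l}$ has probability at most $le^{-l}$. Each event $\Delta_n(y)=0$ has probability zero, as is seen by conditioning on $y_2,y_3,\dots$. By the Borel–Cantelli lemma, $y$ is almost surely good. A nondegenerate Gaussian measure vanishes on proper closed affine subspaces. By Fubini's theorem, every translate of $\mathcal N$ has measure zero. ∎

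**Theorem 3.** *Let $L>0$ and $0<\lambda<1/L$. There are injective, self-adjoint, monotone, $L$-Lipschitz operators $A_1,A_2$ and an orthogonal projection $P$ on $\ell^2$ with the following property. For all $x_0$ outside a Haar null set, every sequence of Algorithm A or Algorithm B converges weakly to $0$ but does not converge in norm. The operators $T_1,T_2,T_3$ are positive self-adjoint contractions.*

*Proof.* Apply (4) to the system above, with all signs equal to $1$. The $G_i$ are self-adjoint, so Lemma 3 gives the required operators. Weak convergence follows from (5).

By Lemmas 3 and 6, either algorithm reaches a point $PWx_0\in X$, where $W$ is a finite, possibly empty, product of $T_1,T_2$. It then follows (3). Norm convergence therefore requires $PWx_0\in\mathcal N$ for one of countably many invertible operators $W$.

Let $\mu$ be the measure from Lemma 7. Its image under $W^{-1}$ assigns to $(PW)^{-1}(\mathcal N)+x$ the mass $\mu(\mathcal N+PWx)=0$. Each set $(PW)^{-1}(\mathcal N)$ is thus Haar null, and so is their union. ∎

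**Remark 2.** For three orthogonal projections, Algorithm B converges in norm from every point [10, 1]. Theorem 3 shows that replacing two of them by positive contractions can make it fail from almost every point. We do not know whether Theorem 1 holds with self-adjoint $A_1,A_2$.
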